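\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\edge}{\mathrm{edge}}

\title{The Power of Shuffling in Parallel Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyu, Wu and Yang proved that boosting a weak learner with advantage $\gamma$ takes $\Omega(1/\gamma^2)$ rounds, unless the number of parallel calls is exponential in the VC dimension. Their hard learner scans a list of hypotheses and returns the first one with advantage $\gamma$. We ask what happens if the list is shuffled. Shuffling it once does not help. Shuffling it before every call does, and we determine by how much. Let the list have $N$ entries, and allow $t$ calls per round, where $\gamma^{-10}\le t\le N$.
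\begin{itemize}
\item We give a boosting algorithm that reaches accuracy $0.99$ in
\[
O\Big(\log_t N\cdot\big(\tfrac1\gamma\ln\tfrac1\gamma\big)^{2/3}\Big)
\]
rounds. When $\ln N$ is small compared with $1/\gamma$, this is a polynomial speedup at polynomial total work. The speedup extends to adversarial weak learners, provided that each call can be restricted to a random subset of the hypothesis class.
\item We prove a lower bound against all boosting algorithms. It matches up to a constant factor, including the power of the logarithm, whenever $\ln(1/\gamma)\le\log_tN\le\gamma^{-5/4}$.
\end{itemize}
The algorithm is analyzed by counting the hypotheses that remain good on one fixed bootstrap sample. The lower bound arranges the tosses of a coin game in a forest and uses Chang's inequality to show that each round exposes only one of them.
\end{abstract}

\section{Introduction}

A boosting algorithm turns a weak learner, whose hypotheses beat random guessing by some advantage $\gamma$, into a learner of high accuracy \cite{Sch90}. \textsc{AdaBoost} \cite{FS97} reaches accuracy $0.99$ with $O(1/\gamma^2)$ calls to the weak learner, and this many calls are necessary in general \cite{Fre95}. Each of its calls depends on the answers to all earlier ones. Since the calls dominate the training time, one would like to make many of them at once, even at the price of making more of them.

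\paragraph{Impossibility of parallelization.}
Karbasi and Larsen \cite{KL24} studied boosters that run for $p$ rounds and make $t$ parallel calls in each. They showed that large savings in $p$ force $t$ to be exponential. Lyu, Wu and Yang then showed the same for small savings.

\begin{theorem}[\cite{LWY24}, informal]\label{thm:lwy}
Let $d$ be at least a large constant times $\ln(1/\gamma)$. A booster that reaches accuracy $0.99$ with every $\gamma$-weak learner using $2^{O(d)}$ hypotheses has $p=\Omega(1/\gamma^2)$ or $t=\exp(\Omega(d))$.
\end{theorem}

Call a hypothesis \emph{good} for a query if it has advantage at least $\gamma$ on it. The learner behind Theorem~\ref{thm:lwy} keeps its hypotheses in a list and returns the first good one. The target concept itself is on the list and is good for every query. It stays hidden only because it comes last. This suggests a question about where the hardness comes from.

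\begin{center}
\emph{Is boosting still sequential if the weak learner scans its list in random order?}
\end{center}

\subsection{Our Results}

If the order is drawn once and used for all calls, the answer is yes. Essentially the instance of \cite{LWY24} still needs $\Omega(1/\gamma^2)$ rounds (Appendix~\ref{app:once}). Our subject is the \emph{shuffled learner}, which draws a new order for each call. Equivalently, it guesses hypotheses at random until one is good. This learner does not optimize. It treats a perfect hypothesis and a barely good one alike, so a useful hypothesis can be buried under exponentially many useless ones.

Throughout, $N$ bounds the size of the hypothesis class, and
\[
L:=\log_tN,\qquad \Lambda:=\big(\tfrac1\gamma\ln\tfrac1\gamma\big)^{2/3}.
\]
The advantage $\gamma$ is below a small universal constant.

\paragraph{A polynomial speedup with polynomial work.}
Fresh shuffling lowers the exponent of $1/\gamma$ from $2$ to $2/3$.

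\begin{theorem}[Informal version of Theorem~\ref{thm:ub}]\label{thm:ub-intro}
For $\gamma^{-10}\le t\le N$, the shuffled learner can be boosted to accuracy $0.99$ in $O(\min\{\gamma^{-2},\,L\Lambda\})$ rounds of $t$ calls, using $O(\gamma^{-2}\ln N)$ samples.
\end{theorem}

For example, take $\ln N=\ln^2(1/\gamma)$ and a budget of $\mathrm{poly}(1/\gamma)$ calls. A fixed order can force $\Omega(\gamma^{-2})$ rounds, while fresh shuffling allows $\tilde O(\gamma^{-2/3})$. We have not optimized the exponent $10$ or any of the constants.

\paragraph{Optimality of the trade-off.}
Each factor in $L\Lambda$ is necessary.

\begin{theorem}[Consequence of Theorem~\ref{thm:lb}]\label{thm:lb-intro}
Let $t\ge\gamma^{-2}$ and $L\ge110$. Suppose that a booster with $t$ calls per round, and any number of samples, reaches accuracy $0.99$ with every shuffled learner on at most $N$ hypotheses. Then it uses $\Omega(\min\{\gamma^{-2},\,L\gamma^{-2/3}\})$ rounds. If $\ln(1/\gamma)\le L\le\gamma^{-5/4}$, then it uses $\Omega(L\Lambda)$ rounds.
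\end{theorem}

For $t\ge\gamma^{-10}$, the optimal number of rounds is therefore $\Theta(L\Lambda)$ in the second range. It is $\Theta(\gamma^{-2})$ once $L\ge\gamma^{-4/3}$, so for classes that large, shuffling no longer helps. For the remaining $L\ge110$, our bounds differ by a factor of at most $O(\ln^{2/3}(1/\gamma))$.

The size of the class cannot be replaced by its VC dimension in Theorem~\ref{thm:ub-intro}. Repeating the entries of a list with rapidly decreasing multiplicities makes the shuffled learner imitate any fixed order. Giving each copy a private extra input makes the copies distinct and raises the VC dimension by at most one.

\paragraph{Subsampling the hypothesis class.}
A booster can do the shuffling itself if it may tell the weak learner which part of the class to search. This is an idealized form of feature subsampling \cite{Ho98}.

\begin{theorem}[Informal version of Corollary~\ref{cor:hash}]\label{thm:hash-intro}
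Suppose that each call may be restricted to the hypotheses in one bucket of a hash function. Then every weak learner, however it chooses among the good hypotheses in the bucket, can be boosted in $O(L\Lambda)$ rounds of $O(t\ln N)$ calls, for $\gamma^{-10}\le t\le N$.
\end{theorem}

By Theorem~\ref{thm:lwy}, no scheme that only subsamples or reweights the examples can achieve this.

\subsection{Related Works}

\paragraph{Parallel boosting.}
Long and Servedio \cite{LS13} proved an $\Omega(1/\gamma^2)$ round lower bound for a restricted family of boosters. In the general model, Lyu, Wu and Yang \cite{LWY24} used bagging to trade rounds for exponentially many calls. Da Cunha, H{\o}gsgaard and Larsen \cite{dCHL24} sharpened this trade-off: for VC dimension $d$, a speedup by a factor $R$ costs about $\exp(\Theta(dR))$ calls per round, over a wide range of parameters. With polynomial work, these algorithms guarantee no polynomial speedup. The matching lower bounds use learners that choose adversarially among the good hypotheses.

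Other assumptions also reduce the number of rounds. Alon, Gonen, Hazan and Moran \cite{AGHM21} use $\tilde O(1/\gamma)$ calls for classes of constant VC dimension. Prairie and Tan \cite{PT26} use far fewer calls when the target class is closed under XOR, by running the learner on a different concept. We assume nothing about the class beyond its size, and our queries are reweightings of the correctly labeled training set.

\paragraph{Parallel convex optimization.}
The exponent $2/3$ is familiar from the minimization of Lipschitz convex functions. There, randomized smoothing \cite{DBW12} and acceleration give depth $\tilde O(d^{1/3}\eps^{-2/3})$ in dimension $d$ \cite{BJLLS19,CJJ20,CJJ23}. We borrow three ideas from this literature: reusing random queries throughout a small ball \cite{BJLLS19,CJJ23}, balancing long moves against steady progress \cite{CJJ20}, and building hard instances from chains of differences \cite{CJJS21}. Those algorithms need subgradients, which in boosting would be hypotheses of \emph{maximum} advantage. The shuffled learner does not supply them, and our measure of progress is a count rather than a convex function.

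\paragraph{Random answers.}
Angluin and Dohrn \cite{AD17} showed that random counterexamples can be much more useful than adversarial ones in exact learning. Random sampling also controls the number of violated constraints in Clarkson's algorithm for linear programming \cite{Cla95}. Our counting argument is in the same spirit, although the set that we count can grow as well as shrink.

\subsection{Our Techniques}

\paragraph{Review of the previous lower bound.}
In \cite{LWY24}, each input carries a coin that is slightly biased towards its label, and a hypothesis records one toss of every coin. A well-spread query is answered by the next toss on the list. A concentrated query is answered by a purely random hypothesis that happens to fit it. Each round therefore reveals one toss, and $\Omega(1/\gamma^2)$ tosses are needed. Under fresh shuffling, repeating one spread query reveals all the tosses in a single round.

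\paragraph{Hiding tosses behind other tosses.}
Multiplicities restore part of the order. If one kind of hypothesis outnumbers another by a factor $t^{\Theta(1)}$, it hides the other whenever both are good. But a list of size $N$ has room for only about $L$ such ranks, so we must reuse them.

We use hypotheses whose mean is the \emph{difference} between a toss and an earlier one, its parent. While both tosses are unknown, such a hypothesis looks purely random, and it needs no rank of its own. Along a chain of $T$ differences the sum telescopes. If the tosses have bias about $T\gamma$, some hypothesis on the chain is therefore good for each spread query.

Two further devices lengthen the game. First, each parent gets about $\sqrt L$ children, whose ranks are about $\sqrt L$ apart. Chang's inequality and Gaussian concentration show that no query favors a later child enough to overcome this gap. Second, each root supports $K\approx\log T$ chains. They become visible one at a time, as the booster halves the advantage of the root. With $L$ roots there are $M\approx L^{3/2}KT$ tosses. The labels stay hidden while $M(T\gamma)^2\ll1$, which gives $M\approx L(K/\gamma)^{2/3}$.

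\paragraph{Counting good hypotheses on one bag.}
Our booster maintains the usual boosting weights $w$, but it draws its bags from a moving average $y$ of past weights, updated at rate $\tau$. The bags for nearby values of $y$ have similar distributions. One round of calls therefore keeps supplying useful hypotheses until $w$ has moved by about $\gamma/(\tau\sqrt L)$, or until almost no good hypothesis is useful for $w$. Rounds of the first kind decrease the boosting potential, and there are $O(L\tau^2/\gamma^2)$ of them.

After a round of the second kind, we move $y$ towards $w$. To analyze these rounds, we fix the randomness of a single bag and follow the hypotheses that are good for it. Almost all of them lose advantage at each move. Their number falls by a factor $t^{\Omega(1)}$ every $O(\ln(1/\gamma)/\tau)$ moves. It starts at $N$ or less and cannot reach zero, so there are $O(L\ln(1/\gamma)/\tau)$ such rounds. Balancing the two counts gives $L\Lambda$.

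\section{Preliminaries}

\paragraph{Notation.}
The domain $\calX$ is finite, $c:\calX\to\{\pm1\}$ is the target concept, and $g:=2\gamma$. For a distribution $\calD$ on $\calX$ and a function $f:\calX\to\mathbb R$, let $\edge_\calD(f):=\Ex_{x\sim\calD}[c(x)f(x)]$. The loss of a hypothesis $h:\calX\to\{\pm1\}$ is $\loss_\calD(h):=\Pr_{x\sim\calD}[h(x)\neq c(x)]$. We call $h$ \emph{good} for $\calD$ if $\loss_\calD(h)\le\frac12-\gamma$, or equivalently if $\edge_\calD(h)\ge g$. For $\mu\in[-1,1]^\calX$, let $P_\mu$ be the product distribution on $\{\pm1\}^\calX$ with mean $\mu$. In particular, $P_0$ is uniform.

\subsection{Shuffled Learners and Boosting}

Let $\calH$ be a class of at most $N$ hypotheses, and let $V(\calD)$ be the set of its members that are good for $\calD$. We always make the weak learning assumption: $V(\calD)\ne\emptyset$ for every $\calD$.

\begin{definition}
The \emph{shuffled learner} for $\calH$ answers a query $\calD$ with a uniformly random element of $V(\calD)$. More generally, a learner is \emph{$\varphi$-fair} if it returns each $h\in V(\calD)$ with probability at least $\varphi/|V(\calD)|$. With the remaining probability it may return any member of $\calH$, or fail. In both cases, different calls are answered independently.
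\end{definition}

A booster knows $\gamma$ and $N$, but not $\calH$. It receives a training set $S$ of $m$ independent samples from an unknown distribution, labeled by $c$, where $m$ does not depend on $\calX$. It has \emph{parallel complexity} $(p,t)$ if it runs for at most $p$ rounds and makes at most $t$ calls in each. Each query is a distribution on $S$ that may depend on the answers from earlier rounds. The output is an arbitrary hypothesis. The booster \emph{reaches accuracy $0.99$} if its output has loss at most $0.01$ with probability at least $0.9$.

\subsection{Concentration Inequalities}

We use two standard bounds \cite[Theorem 5.6 and Corollary 2.11]{BLM13}.
\begin{itemize}
\item \emph{Gaussian concentration.} If $G$ is a standard Gaussian vector and $f$ is $\sigma$-Lipschitz, then $\Pr[f(G)-\Ex f(G)\ge a]\le e^{-a^2/(2\sigma^2)}$ for $a>0$.
\item \emph{Bernstein's inequality.} Let $Z_1,\dots,Z_n$ be independent, with $\Ex|Z_k|^j\le2^jj!$ for all integers $j\ge2$. For $0<a\le1$, their average exceeds its mean by $a$ with probability at most $e^{-na^2/20}$.
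\end{itemize}

\section{Lower Bound for Shuffled Learners}

\begin{theorem}\label{thm:lb}
Let $t\ge\gamma^{-2}$, and let $s,K,T$ be positive integers with
\[
K\le s^2,\qquad 2^K\le2T,\qquad s^3KT^3\gamma^2\le10^{-8}.
\]
Let $\calA$ be a booster with $m$ samples and parallel complexity $(p,t)$, where $p\le s^3KT$. Then there are a domain $\calX$, a class $\calH$ of size $t^{110s^2}$, and a concept $c\in\calH$ such that $\calA$, run with the shuffled learner for $\calH$, has expected loss at least $0.4$ under the uniform distribution on $\calX$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lb-intro} from Theorem~\ref{thm:lb}]
A booster that reaches accuracy $0.99$ has expected loss at most $0.11$. Given $s$ and $K$, take $T=\lfloor(10^{8}s^3K\gamma^2)^{-1/3}\rfloor$. If $T\ge1$, then $s^3KT=\Omega(s^2(K/\gamma)^{2/3})$.

For the first bound, take $K=1$ and $s=\lfloor\min\{\sqrt{L/110},\,(10^8\gamma^2)^{-1/3}\}\rfloor$. For the second, take $s=\lfloor\sqrt{L/110}\rfloor$ and $K=\min\{s^2,\lfloor\frac1{40}\log_2\frac1\gamma\rfloor\}=\Theta(\ln\frac1\gamma)$. Here $s^3\le\gamma^{-15/8}$, so $T=\Omega(\gamma^{-1/24}K^{-1/3})$. For small $\gamma$, this gives $T\ge\gamma^{-1/40}\ge2^K$.
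\end{proof}

\subsection{Construction of Hard Instances}\label{sec:construct}

\paragraph{The learning task.}
Put $\Gamma=t^5$ and $N=\Gamma^{22s^2}$. Choose $\calX$ so large that $|\calX|\ge20m$ and $N^2(3/4)^{|\calX|}\le1/t$. Draw $c$ uniformly from $\{\pm1\}^\calX$.

\paragraph{A forest of tosses.}
For $i\in[s^2]$, $k\in[K]$, $j\in[T]$ and $l\in[s]$, we have a \emph{root} $(i)$, a \emph{gate} $(i,k)$ and a \emph{link} $(i,k,j,l)$. The parent of the gate $(i,k)$ is $(i)$. The parent of the link $(i,k,j,l)$ is $(i,k)$ if $j=1$, and $(i,k,j-1,s)$ otherwise. We order these nodes lexicographically, with each prefix before its extensions. Thus the $s$ links that share a parent come immediately after that parent.

The number of nodes is $M=s^2(1+K(1+sT))$. Set $\beta=256\,gT$. The assumptions of the theorem give
\begin{equation}\label{eq:params}
p\le M\le3s^3KT\le t,\qquad 1/\gamma\le t,\qquad t\ge10^8,\qquad \beta^2M\le1/100.
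\end{equation}
For each node $u$ and input $x$, draw an independent standard Gaussian $G_u(x)$, and let
\[
Y_u(x)=G_u(x)+\beta c(x),\qquad a_u(x)=\tfrac14\sin Y_u(x).
\]
We call $Y_u$ the \emph{toss} of $u$. The sine serves only to make $a_u$ bounded and Lipschitz in $G_u$. Given $c$, we have $\Ex[a_u]=b\,c$, where $b=\frac14e^{-1/2}\sin\beta\ge\beta/8$. Hence
\begin{equation}\label{eq:b}
b\ge32\,gT,\qquad 2^{-k}b\ge16\,g\quad\text{for all }k\le K.
\end{equation}

\paragraph{The hypothesis class.}
Each node $u$ has a mean $\mu_u\in[-\frac12,\frac12]^\calX$ and a weight $\lambda_u$:
\[
\begin{array}{l|l|l}
\text{node }u&\text{mean }\mu_u&\text{weight }\lambda_u\\\hline
\text{link }(i,k,j,l)&a_u-a_{\mathrm{parent}(u)}&\Gamma^{-5sl}\\
\text{gate }(i,k)&2^{-k}a_u-a_{(i)}&\Gamma^{-5s^2-k}\\
\text{root }(i)&a_u&\Gamma^{-6s^2-i}
\end{array}
\]
Links are heavier than gates, gates are heavier than roots, and all weights lie in $[\Gamma^{-7s^2},\Gamma^{-5}]$. Define the measures
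\[
\Pi=P_0+\sum_u\lambda_uP_{\mu_u},\qquad \Pi_v=P_0+\sum_{u\le v}\lambda_uP_{\mu_u}.
\]
The total mass of $\Pi$ is at most $2$. Let $\pi$ be its normalization. The list $\calH$ consists of $c$ and $N-1$ independent samples from $\pi$. Since $c\in\calH$, the weak learning assumption holds. No function has probability above $(3/4)^{|\calX|}$ under $\pi$, so the entries are distinct except with probability $1/t$. If there are repetitions, we let the learner treat them as separate entries.

\paragraph{Proof outline.}
The first claim says that a query chosen without knowledge of the toss of $v$, or of any later toss, almost never gets past $v$.

\begin{claim}\label{claim:hide}
Fix $c$, a node $v$, the tosses $(Y_u)_{u<v}$, and a distribution $\calD$. Let $E\subseteq\{\pm1\}^\calX$ be the set of all functions that are good for $\calD$. With probability at least $1-3t^{-3}$ over $(Y_u)_{u\ge v}$,
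\[
\Pi_v(E)\ge g\,\Gamma^{-7s^2}\qquad\text{and}\qquad \Pi(E)-\Pi_v(E)\le t^{-3}\,\Pi_v(E).
\]
\end{claim}

In the \emph{ideal interaction}, each query in round $r$ is answered by an independent sample from $\Pi_v$ conditioned on $E$, where $v$ is the $r$-th node. The set $E$ depends on $c$ only through the labels in $S$. The ideal interaction can therefore be run from $S$ and the tosses alone.

\begin{corollary}\label{cor:sim}
The real and ideal interactions can be coupled, with the same $c$, $S$ and tosses, so that they agree with probability at least $1-5/t$.
\end{corollary}

\begin{proof}
Consider an intermediate interaction, in which each query is answered from $\pi$ conditioned on $E$. In the ideal interaction, the queries of round $r$ depend only on $S$, the tosses of the first $r-1$ nodes, and independent randomness. Claim~\ref{claim:hide} thus applies to each of them. When its conclusion holds, the two answer distributions are within total variation distance $t^{-3}$, and $\pi(E)\ge\Gamma^{-7s^2-1}$. There are at most $t^2$ queries. Coupling the answers one at a time, we find that except with probability $4/t$, the ideal and intermediate interactions agree and every query has $\pi(E)\ge\Gamma^{-7s^2-1}$.

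Implement the intermediate interaction by rejection sampling from a stream of independent draws from $\pi$. A query with $\pi(E)\ge\Gamma^{-7s^2-1}$ uses more than $\Gamma^{7s^2+2}$ draws with probability at most $e^{-\Gamma}$. Up to a further failure probability of $t^2e^{-\Gamma}$, at most $\Gamma^{7s^2+3}$ draws are used in all.

Implement the real learner by inspecting uniformly random positions of $\calH$ until it finds a good entry. Sample each entry other than $c$ when it is first inspected, using the same stream. The two interactions agree until a position is repeated or the position of $c$ is drawn. Within $\Gamma^{7s^2+3}$ inspections, this has probability at most $\Gamma^{14s^2+6}/N\le\Gamma^{-2}$. Finally, $t^2e^{-\Gamma}+\Gamma^{-2}\le1/t$.
\end{proof}

The second claim is the coin game of \cite{LWY24}, played with Gaussian tosses.

\begin{claim}\label{claim:coin}
Any hypothesis computed from $S$, the tosses of all $M$ nodes, and independent randomness has expected loss at least $0.43$.
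\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Apply Claim~\ref{claim:coin} to the ideal interaction. By Corollary~\ref{cor:sim}, the instances with distinct entries contribute at least $0.43-6/t>0.4$ to the expected loss of the real interaction. At least one such instance has expected loss $0.4$ or more.
\end{proof}

\subsection{Proof of Claim~\ref{claim:hide}}

Fix $c$, $\calD$ and $E$, and write $\edge$ for $\edge_\calD$. We begin with two lemmas on product distributions.

\begin{lemma}\label{lem:product}
Let $\mu\in[-1,1]^\calX$, and let $Z\in[-1,1]^\calX$ be random with independent coordinates of mean zero.
\begin{enumerate}
\item[(a)] If $\edge(\mu)\ge2g$, then $P_\mu(E)\ge g$.
\item[(b)] $\Ex[P_Z(E)]=P_0(E)$, and $\Pr[\edge(Z)\ge2g]\le P_0(E)/g$.
\item[(c)] If $\edge(\mu)\le-3g$, then $P_\mu(E)\le P_0(E)/g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\edge(\mu)=\Ex_{h\sim P_\mu}[\edge(h)]\le g+P_\mu(E)$. For (b), drawing $Z$ and then $h\sim P_Z$ produces independent uniform signs. This proves the equality, and the inequality follows from (a) and Markov's inequality. For (c), draw $h\sim P_\mu$ and apply (b) to $Z=(h-\mu)/2$, whose edge is at least $2g$ whenever $h\in E$.
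\end{proof}

The next lemma is a form of Chang's inequality. We follow the entropy proof of \cite{IMR14}.

\begin{lemma}\label{lem:chang}
The function $F(\mu)=\sqrt{\ln(1/P_\mu(E))}$ is $1$-Lipschitz on $[-\frac12,\frac12]^\calX$ in the Euclidean norm.
\end{lemma}

\begin{proof}
Since $c\in E$ and $-c\notin E$, we have $0<P_\mu(E)<1$, so $F$ is differentiable. Let $\nu$ be the mean of $P_\mu$ conditioned on $E$. Direct differentiation gives
\[
\frac{\partial\ln P_\mu(E)}{\partial\mu(x)}=\frac{\nu(x)-\mu(x)}{1-\mu(x)^2}.
\]
Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the marginals. Pinsker's inequality then gives $F(\mu)^2=\mathrm{KL}(P_\mu(\cdot\mid E)\,\|\,P_\mu)\ge\frac12\|\nu-\mu\|_2^2$. Hence $\|\nabla F\|_2\le\frac43\|\nu-\mu\|_2/(2F)\le2\sqrt2/3$.
\end{proof}

As in \cite{KL24,LWY24}, we separate two kinds of queries. Call $\calD$ \emph{concentrated} if $P_0(E)\ge1/\Gamma$, and \emph{spread} otherwise.

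\paragraph{Concentrated queries.}
Here $\Pi_v(E)\ge1/\Gamma$, while all the nodes together have weight at most $t\Gamma^{-5}$. Both conclusions hold with probability one.

\paragraph{Spread queries.}
Apply Lemma~\ref{lem:product}(b) to $Z=\pm(a_u-bc)$ for each $u\ge v$. Except with probability $2M/(g\Gamma)\le2t^{-3}$,
\begin{equation}\label{eq:fresh}
|\edge(a_u)-b|<2g\qquad\text{for all }u\ge v.
\end{equation}
Suppose that \eqref{eq:fresh} holds. Call a node $u$ \emph{live} if $\edge(\mu_u)\ge2g$. By Lemma~\ref{lem:product}(a), a live node $u\le v$ gives $\Pi_v(E)\ge g\lambda_u$.

Let $(i)$ be the root of the tree containing $v$. If $v=(i)$, then $v$ is live by \eqref{eq:b} and \eqref{eq:fresh}. Otherwise $v$ is a gate $(i,k)$ or one of its descendants, and at least one of the following holds:
\begin{enumerate}
\item[(A)] some node on the path from $(i,k)$ to $v$, endpoints included, is live;
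\item[(B)] $\edge(a_{(i)})\ge\frac34\,2^{-k}b$, and in particular $(i)$ is live.
\end{enumerate}
To see this, suppose that (A) fails. The path has at most $T$ links, and their means add up to $a_v-a_{(i,k)}$. Therefore $\edge(a_{(i,k)})\ge b-2g(T+1)\ge\frac78b$. The gate is not live either, so $\edge(a_{(i)})\ge\frac78\,2^{-k}b-2g$. By \eqref{eq:b}, this implies (B).

In every case, some live node $u\le v$ is at least as heavy as $(i)$. Thus
\begin{equation}\label{eq:floor}
\Pi_v(E)\ge g\lambda_{(i)}\ge g\,\Gamma^{-7s^2},
\end{equation}
which is the first conclusion. For the second, we show that each $u>v$ satisfies
\begin{equation}\label{eq:goal}
\lambda_uP_{\mu_u}(E)\le\frac{\Pi_v(E)}{g\Gamma},
\end{equation}
outside a further event of unconditional probability at most $1/\Gamma$. There are four cases.

\medskip\noindent\emph{Case 1: $u$ is a root.} Then $\lambda_u\le\lambda_{(i)}/\Gamma$, and \eqref{eq:floor} gives \eqref{eq:goal}.

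\medskip\noindent\emph{Case 2: $u$ is a gate $(i',k')$.} If $\edge(\mu_u)\le-3g$, then \eqref{eq:goal} follows from Lemma~\ref{lem:product}(c), because $P_0(E)\le\Pi_v(E)$. When $(i')\ge v$, we do have
\[
\edge(\mu_u)\le\tfrac12(b+2g)-(b-2g)\le-3g.
\]
When $(i')<v$, we have $i'=i$, and $v$ is a gate $(i,k)$ with $k<k'$ or one of its descendants. If (A) holds, then $\Pi_v(E)\ge g\lambda_{(i,k)}\ge g\Gamma\lambda_u$, which gives \eqref{eq:goal} directly. If (B) holds, then
\[
\edge(\mu_u)\le2^{-k-1}(b+2g)-\tfrac34\,2^{-k}b\le-4g+\tfrac g2\le-3g.
\]

\medskip\noindent\emph{Case 3: $u$ is a link whose parent is $v$ or a later node.} Then $\mu_u$ has independent coordinates of mean zero. By Lemma~\ref{lem:product}(b) and Markov's inequality, $P_{\mu_u}(E)\le\Gamma P_0(E)$ except with probability $1/\Gamma$. Since $\lambda_u\le\Gamma^{-5}$, this gives \eqref{eq:goal}.

\medskip\noindent\emph{Case 4: $u$ is a link whose parent precedes $v$.} Then $v$ is an earlier link with the same parent. So $\lambda_u\le\Gamma^{-5s}\lambda_v$, and $\mu_u$ and $\mu_v$ are identically distributed. The difference $F(\mu_v)-F(\mu_u)$ has mean zero. By Lemma~\ref{lem:chang}, it is a $\frac{\sqrt2}4$-Lipschitz function of $(G_v,G_u)$. Gaussian concentration shows that, except with probability $1/\Gamma$,
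\[
F(\mu_v)\le F(\mu_u)+\tfrac12\sqrt{\ln\Gamma}.
\]
If $P_{\mu_u}(E)\le\Gamma^{-7s^2}$, then \eqref{eq:goal} follows from \eqref{eq:floor}. Otherwise $F(\mu_u)\le3s\sqrt{\ln\Gamma}$, so $F(\mu_v)^2\le F(\mu_u)^2+4s\ln\Gamma$. It follows that
\[
\lambda_uP_{\mu_u}(E)\le\Gamma^{-5s}\lambda_v\cdot\Gamma^{4s}P_{\mu_v}(E)\le\Pi_v(E)/\Gamma .
\]

\medskip
Summing \eqref{eq:goal} over $u>v$ proves the second conclusion, since $M/(g\Gamma)\le t^{-3}$. The total failure probability is at most $2t^{-3}+M/\Gamma\le3t^{-3}$. \qed

\subsection{Proof of Claim~\ref{claim:coin}}

Condition on $S$ and fix an input $x$ outside it. The label $c(x)$ is uniform. The only data that depend on it are the $M$ values $Y_u(x)$, which are independent Gaussians with mean $\beta c(x)$ and variance one. The best guess for $c(x)$ is the sign of their sum. It errs with the probability that a standard Gaussian exceeds $\beta\sqrt M$. By \eqref{eq:params}, we have $\beta\sqrt M\le0.1$, so this probability is at least $0.46$. At least $95\%$ of $\calX$ lies outside $S$, and $0.95\cdot0.46>0.43$. \qed

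\section{Parallel Boosting with Polynomial Work}

We describe the algorithm in Section~\ref{sec:algo} and prove its key lemma in Section~\ref{sec:key}. Section~\ref{sec:hash} applies it to adversarial learners.

\subsection{The Boosting Algorithm}\label{sec:algo}

\begin{theorem}\label{thm:ub}
There are universal constants $\gamma_0,C>0$ for which the following holds. Let $\gamma<\gamma_0$, $t\ge\gamma^{-10}$, $1\le L\le\gamma^{-4/3}$ and $m\ge C\gamma^{-2}\ln N$. Run Algorithm~\ref{alg:main} with any $\varphi$-fair learner for a class of size at most $N$. It makes at most $t/\varphi$ calls per round. With probability at least $0.98$, it halts within $CL\Lambda$ rounds and returns a hypothesis of loss at most $0.01$.
\end{theorem}

Theorem~\ref{thm:ub-intro} follows by taking $\varphi=1$ and stopping after $CL\Lambda$ rounds. When $L\Lambda>\gamma^{-2}$, we instead run \textsc{AdaBoost} with a fixed step size for $O(\gamma^{-2})$ rounds.

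\paragraph{Weights and bags.}
Let $x_1,\dots,x_m$ be the training inputs. On $\mathbb R^m$ we use the normalized inner product $\langle f,f'\rangle=\frac1m\sum_if_if'_i$ and its norm $\|\cdot\|$. For a hypothesis $h$, let $\bar h_i=c(x_i)h(x_i)$. The algorithm keeps margins $z\in\mathbb R^m$ and a set $A\subseteq[m]$ of active examples. They define the boosting weights
\[
w(z)_i=\begin{cases}\max\{1,z_i\}^{-2}&\text{if }i\in A,\\0&\text{otherwise.}\end{cases}
\]
The parameters are
\begin{gather*}
\theta=1000,\qquad\eps=2/\theta,\qquad\delta=\theta^{-2},\qquad\kappa=\gamma\delta\eps/3,\qquad J=\lceil16/\kappa^2\rceil,\qquad Q=\lfloor t/(\varphi J)\rfloor,\\
n=\Big\lceil\frac{40\ln N}{\kappa^2}\Big\rceil,\qquad\tau=\big(\gamma^2\ln\tfrac1\gamma\big)^{1/3},\qquad\rho^2=\frac{\delta^2\ln t}{20\,n\tau^2}.
\end{gather*}
The analysis also uses $R=\lceil\ln(10/\kappa)/\tau\rceil$ and $P=R\lceil40L\rceil$. We have $R=\Theta(\Lambda)$, and both $P$ and $\rho^{-2}$ are $\Theta(L\Lambda)$. For small enough $\gamma_0$,
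\begin{equation}\label{eq:small}
\tau\le\delta/2,\qquad\rho\le\delta\eps/2,\qquad2R\le t^{0.07},\qquad J,P\le t^{0.21},\qquad\varphi Q\ge t^{0.79}.
\end{equation}

A \emph{seed} $\omega=(i_k,\xi_k)_{k\in[n]}$ consists of uniform indices $i_k\in[m]$ and exponential variables $\xi_k$ of mean one, all independent. For $y\in(0,1]^m$, the \emph{bag} $\calD(y,\omega)$ gives weight $\xi_ky_{i_k}$ to the $k$-th draw $x_{i_k}$ and then normalizes. This is a weighted form of the Bayesian bootstrap \cite{Rub81}. We use it because, for a fixed seed, the unnormalized weights are linear in $y$.

\paragraph{Algorithm description.}
As in \cite{LWY24}, each round has a bagging phase, which makes the calls, and a boosting phase, which uses the answers. The boosting phase ends in one of two ways. The round is \emph{long} if the weights have moved too far. It is \emph{quiet} if a whole batch of answers turns out to be useless.

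\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Boosting a fair learner}\label{alg:main}
$z\gets\mathbf 0$,\quad $y\gets\mathbf 1$,\quad $A\gets[m]$\;
\While{$|A|>\eps m$}{
  $z^0\gets z$,\quad $y^0\gets(1-\tau)y+\tau w(z^0)$\;
  \tcp{Bagging phase}
  Query $\calD(y^0,\omega)$ for $JQ$ independent seeds $\omega$, in parallel\;
  Split the calls into $J$ batches of size $Q$\;
  \tcp{Boosting phase}
  \ForEach{batch, in order}{
    \If{no answer $h$ in the batch has $\langle w(z),\bar h\rangle>\kappa$\label{line:test}}{
      $y\gets(1-\tau)y+\tau w(z)$; \textbf{break}\tcp*{quiet round}
    }
    Take such an $h$ and set $z_i\gets z_i+\frac\kappa2\bar h_i$ for all $i\in A$\label{line:step}\;
    \If{$\|w(z)-w(z^0)\|>\rho$}{
      $z\gets(z+z^0)/2$; \textbf{break}\tcp*{long round}
    }
  }
  $A\gets\{i\in A:|z_i|\le\theta\}$\;
}
\Return the classifier $\hat h$ described in the text\;
\end{algorithm}

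We call an execution of Line~\ref{line:test} a \emph{test}, and an execution of Line~\ref{line:step} a \emph{step}. The hypothesis used in a step gets coefficient $\kappa/2$ if the round is quiet, and $\kappa/4$ if it is long. The output $\hat h$ is a vote with early exit. On input $x$, it adds up these weighted votes round by round. At the end of the first round in which the sum lies outside $[-\theta,\theta]$, it outputs the sign of the sum. If there is no such round, it outputs $+1$.

\paragraph{Analysis.}
The following facts hold whichever members of $\calH$ the learner returns. They come from a potential argument, which we give in Appendix~\ref{app:potential}.

\begin{lemma}\label{lem:potential}
In every run of Algorithm~\ref{alg:main}:
\begin{enumerate}
\item[(a)] There are at most $J$ steps, every round is long or quiet, and at most $32/\rho^2$ rounds are long.
\item[(b)] At every test, $y^0\ge\delta$ on $A$, $\|w(z)-w(z^0)\|\le\rho$, and $\langle w(z),\mathbf 1\rangle\ge\delta\eps/2$.
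\item[(c)] If the algorithm halts, then $\hat h$ has training error at most $0.004$. It belongs to a family of at most $(4N+1)^J$ classifiers that does not depend on $S$.
\end{enumerate}
\end{lemma}

Fairness enters only through the quiet rounds.

\begin{lemma}[Key lemma]\label{lem:key}
With probability at least $0.99$, fewer than $P$ rounds are quiet.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
With probability at least $0.99$, the algorithm halts within $P+32/\rho^2=O(L\Lambda)$ rounds. The family in Lemma~\ref{lem:potential}(c) has size $\exp(O(\gamma^{-2}\ln N))$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every member has loss within $0.006$ of its training error.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

For weights $y$ and $w$, define
\[
V(y,\omega)=V(\calD(y,\omega)),\qquad
\eta(y,w)=\Ex_\omega\left[\frac{|\{h\in V(y,\omega):\langle w,\bar h\rangle>\kappa\}|}{|V(y,\omega)|}\right].
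\]
Thus $\eta(y,w)$ is the chance that a uniformly random good hypothesis for a bag from $y$ is useful for $w$. Let $w^{(j)}$ be the value of $w(z)$ at the last test of the $j$-th quiet round. Let $y^{(j)}$ be the value of $y$ after that round, so that
\begin{equation}\label{eq:average}
y^{(0)}=\mathbf 1,\qquad y^{(j)}=(1-\tau)y^{(j-1)}+\tau w^{(j)}.
\end{equation}
Call the $j$-th quiet round \emph{sound} if $\eta(y^{(j)},w^{(j)})\le t^{-1/3}$. The key lemma follows from the next two lemmas. The first is a change of measure, which plays the role of advanced composition in \cite{LWY24}.

\begin{lemma}
With probability at least $0.99$, none of the first $P$ quiet rounds is unsound.
\end{lemma}

\begin{proof}
Consider a test, and condition on the earlier rounds and on the earlier batches of its round. This fixes $w=w(z)$ and $y'=(1-\tau)y+\tau w$. The current batch still consists of independent calls on bags from $y^0$.

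Let $\Delta_i=y'_i/y^0_i-1$. The vector $y'-y^0=\tau(w(z)-w(z^0))$ is supported on $A$. By Lemma~\ref{lem:potential}(b) and \eqref{eq:small}, we have $|\Delta_i|\le\tau/\delta\le\frac12$ and $\|\Delta\|\le\tau\rho/\delta$.

A bag is determined by $n$ independent pairs, each consisting of an index $i$ and a weight. The weight is exponential, with mean $y^0_i$ for a bag from $y^0$ and mean $y'_i$ for a bag from $y'$. Under the first of these two laws, the likelihood ratio has second moment
\[
\int_0^\infty\frac{(e^{-r/y'_i}/y'_i)^2}{e^{-r/y^0_i}/y^0_i}\,dr=\frac1{1-\Delta_i^2}\le1+2\Delta_i^2.
\]
For all $n$ pairs together, the second moment is at most $(1+2\|\Delta\|^2)^n\le\exp(2n\tau^2\rho^2/\delta^2)=t^{0.1}$. The fraction in the definition of $\eta$ lies in $[0,1]$, so the Cauchy--Schwarz inequality gives
\[
\eta(y',w)^2\le t^{0.1}\,\eta(y^0,w).
\]

Suppose that $\eta(y',w)>t^{-1/3}$. By fairness, each call in the batch returns a useful hypothesis with probability at least $\varphi\,\eta(y^0,w)\ge\varphi\,t^{-2/3-0.1}$. By \eqref{eq:small}, the test finds none with probability at most $\exp(-t^{0.02})$.

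Every test is followed by a step or ends a quiet round. Up to the end of the $P$-th quiet round, there are therefore at most $J+P\le t$ tests. The failure probability is at most $t\exp(-t^{0.02})\le0.01$.
\end{proof}

\begin{lemma}
There is no run in which the first $P$ quiet rounds all occur and are all sound.
\end{lemma}

\begin{proof}
Suppose that there is such a run, and fix it. For a seed $\omega$ and a vector $f\in[0,1]^m$, put
\[
[f,h]=\frac1n\sum_{k=1}^n\xi_k\,f_{i_k}\,(\bar h_{i_k}-g).
\]
This is linear in $f$, and its mean over $\omega$ is $\langle f,\bar h\rangle-g\langle f,\mathbf 1\rangle$. Define
\[
V_j=V(y^{(j)},\omega)=\{h\in\calH:[y^{(j)},h]\ge0\},\qquad B_j=\{h\in V_j:\langle w^{(j)},\bar h\rangle>\kappa\}.
\]

\emph{Choosing one seed.} Let $\alpha=t^{-0.1}$. We claim that some seed has all of the following properties:
\begin{enumerate}
\item[(i)] $\sum_k\xi_k\le4n$, and hence $[y^{(j)},h]\le4$ for all $j$ and $h$;
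\item[(ii)] $[w^{(j)},h]\le\langle w^{(j)},\bar h\rangle-g\langle w^{(j)},\mathbf 1\rangle+\kappa$ for all $j\in[P]$ and $h\in\calH$;
\item[(iii)] $|B_j|\le\alpha|V_j|$ for all $j\in[P]$.
\end{enumerate}
A random seed violates (i) with probability at most $\frac14$. The summands in (ii) are bounded in absolute value by $2\xi_k$. By Bernstein's inequality, (ii) fails with probability at most $PNe^{-n\kappa^2/20}\le P/t$. By soundness and Markov's inequality, (iii) fails with probability at most $Pt^{-1/3}/\alpha\le t^{-0.02}$. These probabilities sum to less than one, so we may fix a seed with all three properties.

\emph{Tracing a hypothesis backwards.} Let $h\in V_j\setminus B_j$. Lemma~\ref{lem:potential}(b) gives $g\langle w^{(j)},\mathbf 1\rangle\ge3\kappa$, so (ii) gives $[w^{(j)},h]\le-\kappa$. By \eqref{eq:average} and linearity,
\begin{equation}\label{eq:back}
[y^{(j-1)},h]+\kappa\ \ge\ \frac{[y^{(j)},h]+\kappa}{1-\tau}.
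\end{equation}
In particular, $h\in V_{j-1}$. Together with (iii), this shows that
\begin{equation}\label{eq:grow}
|V_j|\le|V_{j-1}|/(1-\alpha).
\end{equation}
Now let $j+R\le P$, and suppose that some $h\in V_{j+R}$ lies in none of $B_{j+1},\dots,B_{j+R}$. Applying \eqref{eq:back} $R$ times gives $[y^{(j)},h]+\kappa\ge\kappa e^{\tau R}\ge10$, which contradicts (i). Hence $V_{j+R}\subseteq B_{j+1}\cup\dots\cup B_{j+R}$.

\emph{Counting.} By (iii), \eqref{eq:grow} and \eqref{eq:small},
\[
|V_{j+R}|\le\alpha R(1-\alpha)^{-R}|V_j|\le2\alpha R\,|V_j|\le t^{-0.03}|V_j|.
\]
Applying this $\lceil40L\rceil$ times gives $|V_P|\le Nt^{-1.2L}<1$. So no hypothesis is good for $\calD(y^{(P)},\omega)$, contrary to the weak learning assumption.
\end{proof}

\subsection{Generalizing to Adversarial Learners}\label{sec:hash}

Suppose that the members of $\calH$ have distinct names in $\mathbb F_2^d$, where $d=\lceil\log_2N\rceil$. A \emph{restricted call} consists of a distribution $\calD$ and a system of linear equations over $\mathbb F_2$. If some member of $V(\calD)$ has a name that solves the system, the learner must return such a member. Otherwise it fails. Its choice may depend arbitrarily on the call, and different calls are answered independently.

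\begin{corollary}\label{cor:hash}
Let $\gamma<\gamma_0$ and $\gamma^{-10}\le t\le N$. Every learner that accepts restricted calls can be boosted to accuracy $0.99$ with parallel complexity $(O(L\Lambda),\,8(d+1)t)$.
\end{corollary}

\begin{proof}
We use the isolation argument of Valiant and Vazirani \cite{VV86}. To query $\calD$, choose $k\in[d+1]$ uniformly and attach $k$ independent, uniformly random affine equations. Any two distinct names solve the system independently, each with probability $2^{-k}$. Let $V=V(\calD)$. With probability $1/(d+1)$, we have $2|V|\le2^k<4|V|$. For this $k$, a given $h\in V$ is the only solution in $V$ with probability at least $2^{-k}(1-|V|2^{-k})\ge1/(8|V|)$, and then the learner must return it. The resulting learner is $\frac1{8(d+1)}$-fair. Apply Theorem~\ref{thm:ub}, or \textsc{AdaBoost} if $L>\gamma^{-4/3}$.
\end{proof}

Our lower bound does not cover restricted calls. We leave open whether carefully chosen restrictions can beat $L\Lambda$ rounds.

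\begin{thebibliography}{99}
\small
\bibitem{AGHM21} N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. In \emph{STOC}, 2021.
\bibitem{AD17} D. Angluin and T. Dohrn. The power of random counterexamples. In \emph{ALT}, 2017.
\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BJLLS19} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
\bibitem{CJJ20} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.
\bibitem{CJJ23} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. In \emph{FOCS}, 2023.
\bibitem{CJJS21} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In \emph{COLT}, 2021.
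\bibitem{Cla95} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.
\bibitem{dCHL24} A. da Cunha, M. M{\o}ller H{\o}gsgaard, and K. G. Larsen. Optimal parallelization of boosting. In \emph{NeurIPS}, 2024. arXiv:2408.16653.
\bibitem{Fre95} Y. Freund. Boosting a weak learning algorithm by majority. \emph{Inform. Comput.}, 121(2), 1995.
\bibitem{FS97} Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1), 1997.
\bibitem{Ho98} T. K. Ho. The random subspace method for constructing decision forests. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 20(8), 1998.
\bibitem{IMR14} R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.}, 28(1), 2014.
\bibitem{KL24} A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. In \emph{ALT}, 2024. arXiv:2301.09627.
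\bibitem{LS13} P. M. Long and R. A. Servedio. Algorithms and hardness results for parallel large margin learning. \emph{J. Mach. Learn. Res.}, 14, 2013.
\bibitem{LWY24} X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. In \emph{SODA}, 2024. arXiv:2402.15145.
\bibitem{PT26} A. Prairie and L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791, 2026.
\bibitem{Rub81} D. B. Rubin. The Bayesian bootstrap. \emph{Ann. Statist.}, 9(1), 1981.
\bibitem{Sch90} R. E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5(2), 1990.
\bibitem{VV86} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47, 1986.
\end{thebibliography}

\appendix

\section{The Potential Argument}\label{app:potential}

We prove Lemma~\ref{lem:potential}. Let $\ell(r)=2-r$ for $r\le1$ and $\ell(r)=1/r$ for $r\ge1$. This function is positive and convex. Its derivative $\ell'(r)=-\max\{1,r\}^{-2}$ is $2$-Lipschitz. As for any such function,
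\begin{equation}\label{eq:smooth}
\tfrac14\big(\ell'(r')-\ell'(r)\big)^2\ \le\ \ell(r')-\ell(r)-\ell'(r)(r'-r)\ \le\ (r'-r)^2.
\end{equation}
The potential is $\Psi(z)=\frac1m\sum_i\ell(z_i)$. It starts at $2$ and is always positive.

\paragraph{Part (a).}
By the upper bound in \eqref{eq:smooth}, a step decreases $\Psi$ by at least $\frac\kappa2\cdot\kappa-\frac{\kappa^2}4=\frac{\kappa^2}4$. Consider a long round with $k$ steps, and let $z$ be the margins just before they are averaged with $z^0$. Apply the lower bound in \eqref{eq:smooth} in each coordinate, from the midpoint to both endpoints. This gives
\[
\Psi\Big(\frac{z+z^0}2\Big)\le\frac{\Psi(z)+\Psi(z^0)}2-\frac{\|w(z)-w(z^0)\|^2}{16}\le\Psi(z^0)-\frac{k\kappa^2}8-\frac{\rho^2}{16}.
\]
Hence no round increases $\Psi$. A single round has at most $8/\kappa^2<J$ steps, so it ends as long or quiet before its batches run out. Summing the decreases over all rounds shows that there are at most $16/\kappa^2$ steps and at most $32/\rho^2$ long rounds.

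\paragraph{Part (b).}
At the start of a round, every $i\in A$ has $z^0_i\le\theta$, and so $w(z^0)_i\ge\delta$. Such an $i$ also survived every earlier quiet round, so $w^{(j)}_i\ge\delta$ for each of them. By \eqref{eq:average}, we have $y_i\ge\delta$, and therefore $y^0_i\ge\delta$. The bound $\|w(z)-w(z^0)\|\le\rho$ holds at every test, since otherwise the round would already have ended. Finally, $|A|>\eps m$ gives $\langle w(z),\mathbf 1\rangle\ge\delta\eps-\rho\ge\delta\eps/2$.

\paragraph{Part (c).}
While $i$ is active, the running sum of $\hat h$ on $x_i$ at the end of each round equals $c(x_i)z_i$. Once $i$ leaves $A$, the margin $z_i$ never changes. So $\hat h$ can err on $x_i$ only if $i$ is active at the end or $z_i<-\theta$. At most $\eps m$ examples are of the first kind. An example of the second kind has $\ell(z_i)>\theta$, so there are at most $2m/\theta$ of them. The training error is at most $\eps+2/\theta=0.004$.

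To specify $\hat h$, it suffices to list at most $J$ steps. For each step we give a member of $\calH$, one of two coefficients, and a bit saying whether it is the last step of its round. This leaves at most $(4N+1)^J$ possibilities. \qed

\section{Shuffling Once Does Not Help}\label{app:once}

The construction and the argument below are those of \cite{LWY24}, adapted to a random order.

\begin{proposition}
Let $t\ge\gamma^{-2}$ and $1\le p\le10^{-4}\gamma^{-2}$. Consider the learner that draws one uniformly random order of its class and answers every query with the first good hypothesis in that order. For every booster with parallel complexity $(p,t)$, there are a class $\calH$ of size $t^{20}$ and a concept $c\in\calH$ on which the booster, run with this learner, has expected loss at least $0.4$.
\end{proposition}

\begin{proof}
Let $\Gamma=t^5$ and $N=t^{20}$, and choose $\calX$ and $c$ as in Section~\ref{sec:construct}. The \emph{special} entries of $\calH$ are $c$ and $1000p$ independent tosses drawn from $P_{5gc}$. All other entries are drawn independently from $P_0$. The entries are distinct except with probability $1/t$.

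There are at most $t$ special entries. Except with probability $0.002$ over the order, $c$ is not among the first $p$ of them, and each of them is immediately preceded by a block of $\Gamma^2$ non-special entries. Fix such an order.

Consider the interaction in which, in round $r$, the learner scans only as far as the $r$-th special entry. Given $c$, each query of round $r$ is independent of that entry and of its block. Let $E$ be the set of functions that are good for the query. If $P_0(E)\ge1/\Gamma$, then the block misses $E$ with probability at most $e^{-\Gamma}$. Otherwise, let $h$ be the $r$-th special entry and apply Lemma~\ref{lem:product}(b) to $Z=(5gc-h)/2$. This gives $\Pr[h\notin E]\le1/(g\Gamma)\le t^{-4}$. There are at most $t^2$ queries, so this interaction agrees with the real one except with probability $t^{-2}$.

For each input outside $S$, the booster then sees at most $p$ independent signs of mean $10\gamma\,c(x)$. By Pinsker's inequality, the two possible laws of these signs are within total variation distance $11\gamma\sqrt p\le0.11$. Any guess of $c(x)$ thus errs with probability at least $0.445$. The expected loss is at least $0.95\cdot0.445-0.002-t^{-2}-t^{-1}>0.4$, and averaging fixes an instance.
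\end{proof}

\end{document}
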